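\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=2.1cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\W}{\mathrm{W}}
\newcommand{\hSW}{\widehat{\mathrm{SW}}_r}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\step}[2]{\par\smallskip\noindent\textrm{---} \textit{Step #1}: #2.\par\nopagebreak}

\title{Reconstructing measures on manifolds from projections.\\
How many slices does the Sliced Wasserstein distance need?}
\author{Claude}
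\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\mu$ be a probability measure carried by a smooth compact manifold of dimension $m\ge2$ in $\R^d$. We ask how many random one-dimensional projections force every measure with nearly the same projections to lie within Wasserstein distance $\eps$ of $\mu$. We show that the answer is $d+\eps^{-(m-1)}$, up to a factor $\eps^{-\delta}$ with $\delta$ arbitrarily small, and up to constants which do not depend on $d$. The competing measure may live anywhere in $\R^d$, and both terms are necessary. As a consequence, with $r\ge d^{1+\delta}$ slices, the empirical Sliced Wasserstein distance resolves $\mu$ down to the scale $r^{-1/(m-1)+\delta}$, in which the ambient dimension no longer appears.
\end{abstract}

\section{Introduction}

Suppose that a probability measure $\mu$ on $\R^d$ is observed through $r$ projections onto lines. How far from $\mu$ can another measure be, if it has the same projections or almost the same? Let $\theta_1,\dots,\theta_r$ be independent and uniform on the unit sphere, and write $P_\theta(x)=\theta\cdot x$. The empirical Sliced Wasserstein distance \cite{rabin} is
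\[
\hSW(\mu,\nu)=\Big(\frac1r\sum_{i=1}^r\W_2^2(P_{\theta_i}\#\mu,P_{\theta_i}\#\nu)\Big)^{1/2},
\]
and we study the size of the set of solutions of the reconstruction problem with tolerance $\eta\ge0$,
\begin{equation}\tag{RP}\label{eq:RP}
\mathcal S_r(\mu,\eta)=\big\{\nu\in\mathcal P_2(\R^d)\ \big|\ \hSW(\mu,\nu)\le\eta\big\}.
\end{equation}

Tanguy, Flamary and Delon \cite{tfd} proved that for a fixed discrete $\mu$ and $r>d$, one has $\mathcal S_r(\mu,0)=\{\mu\}$ almost surely. With generative modelling in mind, they raise two issues which their theorem does not cover. The first is that a small but positive loss might not imply that the measures are close. The second is that data are believed to lie on a manifold of dimension $m\ll d$, and that their count makes no use of $m$. We address both.

Earlier results treat other regimes. For point clouds, uniqueness for all configurations is studied in \cite{heppes,mps}, and quantitative estimates are given in \cite{dym}, or in \cite{apex} for two clouds on a common manifold. There the number of directions grows with the number of points. The identification theorems of Tachella, Chen and Davies \cite{tachella} do exploit the intrinsic dimension, but they need each linear map to have rank larger than $m$, which excludes slices. For a general compactly supported measure, $r$ projections determine the moments up to a degree of order $r^{1/(d-1)}$. This leads to the classical resolution $r^{-1/(d-1)}$ of tomography and ridge approximation \cite{logan,kk,maiorov}, which is of little use when $d$ is large. Finally, the comparisons between Wasserstein distances and their sliced versions in \cite{bonnotte,cfmw,nws} use all directions.

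We prove that if $\mu$ is carried by a smooth compact manifold $M$ of dimension $m\ge2$, then for any $\delta>0$,
\[
r\ \ge\ C\,\big(d+\eps^{-(m-1)}\big)\,\eps^{-\delta}
\]
random directions confine the solutions of \eqref{eq:RP} to a $\W_1$-ball of radius $C\eps$ around $\mu$, with a tolerance which is polynomial in $\eps$ (Theorem~\ref{thm:main}). The constant depends on $\delta$ and on the geometry of $M$, but not on $d$. Nothing is assumed about the competitor $\nu$, and the directions are drawn without knowledge of $M$. The term $d$ is needed, since for $r<d$ one can translate $\mu$ along the common kernel of the projections. The exponent $m-1$ is optimal for every manifold (Theorem~\ref{thm:lower}). Note that the two costs add up, whereas describing $\mu$ by $\eps^{-m}$ points of $\R^d$ takes $d\eps^{-m}$ parameters.

The proof has two parts. First, about $d$ directions force $\nu$ to concentrate very close to $M$. This part uses the positivity of $\nu$, and follows the scheme developed for phase retrieval in \cite{csv,dh,cl}: an inexact dual certificate is combined with an $\ell^1$ lower bound on a tangent space, which here is infinite-dimensional. Second, about $\eps^{-(m-1)}$ directions resolve measures on $M$. For this we show that no direction carries much more than $\eps^{-(m-1)}$ times the average information, and we sample as in least-squares and random feature theory \cite{cdl,bach}.

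\section{Solutions of the Reconstruction Problem on a Manifold}

Fix a compact connected smooth Riemannian manifold $N$ without boundary, of dimension $m\ge2$. It plays the role of a latent space. Norms on $\R^d$ are always Euclidean.

\begin{assumption}[$\mathcal A_{s,L}$]
$M=T(N)$, where $T:N\to\R^d$ satisfies
\[
\|T\|_{C^s}\le L\qquad\text{and}\qquad |T(u)-T(u')|\ge\dist(u,u')/L\quad\text{for all }u,u'\in N.
\]
\end{assumption}

Every compact connected smooth submanifold without boundary satisfies this for each $s$, with some $L$. We identify measures on $M$ with measures on $N$.

\begin{theorem}[A sufficient number of directions]\label{thm:main}
For every $\delta\in(0,1)$ there is $s=s(m,\delta)$ with the following property. Assume $\mathcal A_{s,L}$. There are constants $C,c>0$, depending only on $N,L,\delta$, such that if $0<\eps\le c$ and
\[
r\ge C\big(d+\eps^{-(m-1)}\big)\eps^{-\delta},
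\]
then with probability at least $1-C\exp(-cr\eps^{m-1+\delta/2})$, for all $\mu\in\mathcal P(M)$ and all $\nu\in\mathcal P_2(\R^d)$,
\[
\sqrt d\;\hSW(\mu,\nu)\le\eps^{m+3}\quad\Longrightarrow\quad\W_1(\mu,\nu)\le C\eps .
\]
\end{theorem}

The factor $\sqrt d$ only compensates for the fact that a typical projection shrinks lengths by $\sqrt d$. The proof occupies the next three subsections. We fix
\[
\kappa=\frac{\delta}{3m+17},\qquad b=\Big\lceil\frac{2m+4}{\kappa}\Big\rceil+m+2,\qquad n=b+m+1,\qquad s=n+6 .
\]
Until the end of the proof, $C$ and $c$ denote positive constants depending only on $N,L,\delta$, the constants $C_p$ may also depend on $p$, and $\eps$ is smaller than such a constant.

We write $\|f\|_j=\|(1-\Delta)^{j/2}f\|_{L^2(N)}$ for the Sobolev norms of scalar or $\R^d$-valued functions and distributions on $N$. The letter $\lambda$ runs over $1,2,4,8,\dots$. We denote by $f_\lambda$ the spectral component of $f$ for $(1-\Delta)^{1/2}$ in $[\lambda,2\lambda)$, and set $\Pi_Rf=\sum_{\lambda\le R}f_\lambda$. By the standard bound on the spectral function \cite{hormander}, $\Pi_R$ has rank at most $CR^m$ on scalar functions, and
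\begin{equation}\label{eq:weyl}
\|f_\lambda\|_\infty\le C\lambda^{m/2}\|f_\lambda\|_0,\qquad \|\sigma_\lambda\|_0\le C\lambda^{m/2}\|\sigma\|_{\mathrm{TV}}
\end{equation}
for functions $f$ and measures $\sigma$, scalar or vector-valued.

\subsection{Extending Functions by Averages of Ridge Functions}

Projections give access to the integrals of ridge functions $x\mapsto F(\theta\cdot x)$. Our first task is to build averages of ridge functions with prescribed values and normal derivatives on $M$. In fixed dimension this is a trace theorem (see \cite{fw} for the values), but we need constants which do not depend on $d$. We start from the familiar fact that a Gaussian kernel is an approximate identity on a manifold \cite{coifman}.

For $t\ge1$ and $x\in\R^d$, let $k_t(x)=(t^2/2\pi)^{m/2}e^{-t^2|x|^2/2}$. We write $\mathrm du'$ for the volume on $N$ induced by $T$.

\begin{lemma}[Gaussian kernels on $M$]\label{lem:kernel}
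Let $A(u,u')$ be matrix-valued, with derivatives up to order $n+4$ bounded by $C$ in operator norm, and vanishing to order $\ell\in\{0,\dots,4\}$ on the diagonal. Set
\[
K_t^Af(u)=\int_N k_t\big(T(u)-T(u')\big)A(u,u')f(u')\dd u',
\]
and write $K_t$ when $A$ is the identity. For all integers $0\le j\le n$,
\[
\|K_t^Af\|_j\le Ct^{-\ell}\|f\|_j,\qquad \|K_tf-f\|_j\le Ct^{-1}\|f\|_{j+1}.
\]
\end{lemma}

\begin{proof}
Insert a smooth cutoff $\chi(u,u')$, equal to $1$ near the diagonal and supported close enough to it that we may work in charts. By $\mathcal A_{s,L}$, the part of the kernel which is left out is $O(e^{-ct^2})$, together with its derivatives. In a chart, let $\varrho=\det(DT^TDT)^{1/2}$. The substitution $u'=u+h/t$ gives $\int a_t(u,h)f(u+h/t)\dd h$, with
\[
a_t(u,h)=(2\pi)^{-m/2}\exp\Big(-\frac12\Big|\int_0^1DT(u+yh/t)\,h\dd y\Big|^2\Big)\,(\chi A)(u,u+h/t)\,\varrho(u+h/t).
\]
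The vector in the exponential has norm at least $c|h|$, and its derivatives in $u$ have norm at most $C|h|$. Differentiating $A(u,u+h/t)$ in $u$ preserves the order of vanishing. Hence $a_t$ and its derivatives in $u$ up to order $n$ are bounded by $Ct^{-\ell}e^{-c|h|^2}$. Minkowski's inequality gives the first estimate.

When $A$ is the identity, let $a_\infty(u,h)=(2\pi)^{-m/2}e^{-|DT(u)h|^2/2}\varrho(u)$, so that $\int a_\infty\dd h=1$. The difference $a_t-a_\infty$ and its derivatives in $u$ are bounded by $Ct^{-1}e^{-c|h|^2}$. The second estimate follows, since a translation by $h/t$ changes $f$ by at most $C|h|t^{-1}\|f\|_{j+1}$ in $H^j$.
\end{proof}

Let $Q_u$ be the orthogonal projector onto the normal space of $M$ at $T(u)$. Its derivatives up to order $s-1$ are bounded in operator norm. A field $w:N\to\R^d$ is \emph{normal} if $Qw=w$. The \emph{jet} of $F:\R^d\to\R$ is the pair $JF=(F\circ T,\ Q\,(\nabla F)\circ T)$. Given $f:N\to\R$, $w:N\to\R^d$ and a parameter $\Lambda\ge1$, define
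\begin{align*}
F_t[f,w](x)&=\int_Nk_t\big(x-T(u')\big)\Big(f(u')+\big(x-T(u')\big)\cdot Q_{u'}w(u')\Big)\dd u',\\
\mathcal E(f,w)&=\sum_\lambda\frac1{\Lambda\lambda}\int_{\Lambda\lambda}^{2\Lambda\lambda}F_t[f_\lambda,w_\lambda]\dd t .
\end{align*}
If $y\in M$ is nearest to $x$, then $|x-T(u')|\ge|y-T(u')|/2$. It follows that $\int t^me^{-t^2|x-T(u')|^2/4}\dd u'\le C$ for all $x\in\R^d$, so that in operator norm
\begin{equation}\label{eq:pointwise}
\|\nabla^jF_t[f,w]\|_\infty\le Ct^j\big(\|f\|_\infty+t^{-1}\|w\|_\infty\big),\qquad j=0,1,2.
\end{equation}

A positive weight $\beta(\lambda)$ is \emph{admissible} if $2\le\beta(2\lambda)/\beta(\lambda)\le2^{n-1}$ and $\inf_\lambda\beta(\lambda)\lambda^{-m-2}>0$. We set
\[
\|f\|_\beta=\sum_\lambda\beta(\lambda)\|f_\lambda\|_0,\qquad \|(f,w)\|_\beta=\|f\|_\beta+\Lambda^{-1/2}\|w\|_\beta .
\]
Let $\mathcal J_\beta$ be the Banach space of pairs of finite norm with $w$ normal. For such pairs, the series defining $\mathcal E$ converges in $C^2$ by \eqref{eq:weyl} and \eqref{eq:pointwise}. In the next two lemmas, the constants do not depend on $\Lambda$ or $\beta$.

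\begin{lemma}[Exact extension of jets]\label{lem:extension}
If $\Lambda\ge C$ and $\beta$ is admissible, then $\|J\mathcal E-I\|_{\mathcal J_\beta\to\mathcal J_\beta}\le C\Lambda^{-1/2}\le1/2$. In particular, every $(f,w)\in\mathcal J_\beta$ is the jet of the function $\mathcal E(J\mathcal E)^{-1}(f,w)$, which we call its \emph{extension}.
\end{lemma}

\begin{proof}
The row vector $A_1=(Q_{u'}(T(u)-T(u')))^T$ and the column vector $A_2=Q_u(T(u)-T(u'))$ vanish to order $2$ on the diagonal. Differentiating under the integral gives $JF_t[f,w]=(f,Qw)+(e,e')$, where
\[
e=(K_tf-f)+K_t^{A_1}w,\qquad e'=Q\big(K_t(Qw)-Qw\big)-t^2K_t^{A_2}f-t^2K_t^{A_2A_1}w .
\]
Note that $e'$ is normal. Apply this to $(f_\lambda,w_\lambda)$ with $t\ge\Lambda\lambda$. For $j\in\{0,n\}$, Lemma~\ref{lem:kernel} gives
\[
\|e\|_j\le C\lambda^j\Lambda^{-1}\big(\|f_\lambda\|_0+\|w_\lambda\|_0\big),\qquad
\|e'\|_j\le C\lambda^j\big(\|f_\lambda\|_0+\Lambda^{-1}\|w_\lambda\|_0\big).
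\]
For any function $h$, splitting the sum which defines $\|h\|_\beta$ at $\lambda$ shows that $\|h\|_\beta\le C\beta(\lambda)(\|h\|_0+\lambda^{-n}\|h\|_n)$. Therefore
\[
\|(e,e')\|_\beta\le C\Lambda^{-1/2}\beta(\lambda)\big(\|f_\lambda\|_0+\Lambda^{-1/2}\|w_\lambda\|_0\big).
\]
It remains to average in $t$ and to sum in $\lambda$, using $\sum_\lambda(f_\lambda,Qw_\lambda)=(f,w)$.
\end{proof}

We will use two admissible weights:
\[
\beta_1(\lambda)=\lambda^{b+m},\qquad\beta_2(\lambda)=\lambda^{(m-1)/2}\omega(\lambda),\quad\text{where }\omega(\lambda)=\lambda+\eps^{b-1}\lambda^b .
\]

\begin{lemma}[A function which peaks on $M$]\label{lem:peak}
Let $\Phi$ be the extension of $(1,0)\in\mathcal J_{\beta_1}$. If $\Lambda$ is a large enough constant, then $\Phi=1$ on $M$, and $1-\Phi(x)\ge\frac15\min\big(1,\dist(x,M)^2\big)$ for all $x\in\R^d$.
\end{lemma}

\begin{proof}
By construction, $\Phi=1$ and $\nabla\Phi=0$ on $M$. By Lemma~\ref{lem:extension}, $\Phi=\mathcal E(1,0)+H$, where $H=\mathcal E(f,w)$ with $\|f\|_{\beta_1}\le C\Lambda^{-1/2}$ and $\|w\|_{\beta_1}\le C$. From \eqref{eq:weyl} and \eqref{eq:pointwise},
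\[
\|H\|_\infty\le C\Lambda^{-1/2},\qquad\|\nabla^2H\|_\infty\le C\Lambda^{3/2}.
\]
The main term $\mathcal E(1,0)$ is the average of $p_t=F_t[1,0]$ over $t\in[\Lambda,2\Lambda]$.

Write $x=y+z$, where $y\in M$ is nearest to $x$, so that $z$ is normal at $y$. Then
\[
p_t(x)=e^{-t^2|z|^2/2}\,\psi(z),\qquad\psi(z)=\int_Nk_t\big(y-T(u')\big)\,e^{t^2z\cdot(T(u')-y)}\dd u' .
\]
Every normal vector $z$ satisfies $|z\cdot(T(u')-y)|\le C|z|\,|T(u')-y|^2$. So there is a constant $c_0$ such that the first two derivatives of $\psi$ are bounded by $C$ on the ball of radius $c_0$ of the normal space. Moreover $\psi(0)=1+O(1/t)$, by Lemma~\ref{lem:kernel} and the Sobolev embedding. Decreasing $c_0$ and taking $\Lambda$ large, we get $0.9\le\psi\le1.1$ on this ball.

Suppose that $|z|\le1/\Lambda$. The first-order Taylor remainder of $p_t$ at $y$ is
\[
\big(e^{-t^2|z|^2/2}-1\big)\psi(z)+O(|z|^2)\le(-c\Lambda^2+C)|z|^2,
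\]
and that of $H$ is at most $C\Lambda^{3/2}|z|^2$. Hence $\Phi(x)-1\le-|z|^2$ for large $\Lambda$. If $1/\Lambda\le|z|\le c_0$, then $p_t(x)\le1.1\,e^{-1/2}<0.7$. If $|z|\ge c_0$, then $p_t(x)\le Ct^me^{-t^2c_0^2/2}<0.7$. In these last two cases $\Phi(x)\le0.8$.
\end{proof}

From now on $\Lambda$ is fixed and is absorbed in the constants. For functions on $\R$, let $\|F\|_{C^b}=\max_{j\le b}\|F^{(j)}\|_\infty$ and
\[
\|F\|_{(\eps)}^2=\|F\|_{H^1(\R)}^2+\eps^{2b-2}\|F\|^2_{H^b(\R)} .
\]
Let $g$ be a standard Gaussian vector of $\R^d$. The next lemma uses random Fourier features \cite{rr}, with a whole ray of frequencies for each direction.

\begin{lemma}[Ridge profiles]\label{lem:ridge}
Let $\beta\in\{\beta_1,\beta_2\}$. The extension $F$ of $(f,w)\in\mathcal J_\beta$ can be written $F(x)=\E\,F_g(g\cdot x)$, with functions $F_g:\R\to\R$ such that
\begin{align}
\big(\E\|F_g\|_{C^b}^p\big)^{1/p}&\le C_p\|(f,w)\|_{\beta}\quad\text{for all }p\ge1,&&\text{if }\beta=\beta_1,\label{eq:profile1}\\
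\big(\E\|F_g\|_{(\eps)}^2\big)^{1/2}&\le C\|(f,w)\|_{\beta},&&\text{if }\beta=\beta_2.\label{eq:profile2}
\end{align}
\end{lemma}

\begin{proof}
Since $\|(J\mathcal E)^{-1}\|\le2$, it is enough to treat $F=\mathcal E(f,w)$. We have $\E e^{itg\cdot z}=e^{-t^2|z|^2/2}$ and $\E[(g\cdot a)e^{itg\cdot z}]=it(a\cdot z)e^{-t^2|z|^2/2}$. For $t\in[\Lambda\lambda,2\Lambda\lambda)$, this gives $F_t[f_\lambda,w_\lambda](x)=\E[c_t(g)e^{itg\cdot x}]$, with
\[
c_t(g)=\Big(\frac{t^2}{2\pi}\Big)^{m/2}\int_Ne^{-itg\cdot T(u')}\Big(f_\lambda(u')+\frac{g\cdot Q_{u'}w_\lambda(u')}{it}\Big)\dd u'.
\]
We take
\[
F_g(y)=\operatorname{Re}\sum_\lambda\frac1{\Lambda\lambda}\int_{\Lambda\lambda}^{2\Lambda\lambda}c_t(g)e^{ity}\dd t .
\]
Let $h_\lambda=|f_\lambda|+|w_\lambda|$. Minkowski's inequality gives $(\E|c_t|^p)^{1/p}\le C_pt^m\|h_\lambda\|_0$, and \eqref{eq:profile1} follows. For $p=2$ we can do better by computing the Gaussian expectation. With $z=T(u)-T(u')$, Schur's test gives
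\[
\E|c_t|^2\le Ct^{2m}\iint(1+t^2|z|^2)e^{-t^2|z|^2/2}h_\lambda(u)h_\lambda(u')\dd u\dd u'\le Ct^m\|h_\lambda\|_0^2 .
\]
By Plancherel's formula, the term of index $\lambda$ in $F_g$ has mean square norm at most $C\omega(\lambda)^2\lambda^{m-1}\|h_\lambda\|_0^2$ for $\|\cdot\|_{(\eps)}$. Summing the square roots proves \eqref{eq:profile2}.
\end{proof}

\subsection{Confining the solutions of RP near the manifold}

We realise the directions as $\theta_i=g_i/|g_i|$, with independent standard Gaussian vectors $g_i$, and we discard the atypical ones. Let $\Phi_g$ be the profiles of $\Phi$, and set
\[
Z(g)=\big(1+\|g\cdot T\|_{C^b}\big)^b+\|\Phi_g\|_{C^b}+|g|/\sqrt d .
\]
We have $\|g\cdot T\|_{C^b}\le C\|g\cdot T\|_{b+m}$, and the latter is the norm of a Gaussian vector in a Hilbert space, with second moment $\|T\|_{b+m}^2\le C$. Together with \eqref{eq:profile1}, this gives $\E Z^p\le C_p$ for all $p$. Define
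\[
B=\eps^{-\kappa},\qquad\tau=B^{m+2-b}\le\eps^{2m+4},\qquad\Gamma=\{g\ |\ Z(g)\le B\}.
\]
Then $\P(g\notin\Gamma)\le C_pB^{-p}$ for all $p$. For a function $Y(g)$, and for two probability measures, we write
\[
\E_\Gamma Y=\E[\one_\Gamma Y],\qquad\hE Y=\frac1r\sum_{i=1}^r\one_\Gamma(g_i)Y(g_i),\qquad
D(\mu,\nu)^2=\hE\,\W_2^2(P_g\#\mu,P_g\#\nu).
\]
The function $D$ is a pseudo-distance, and $D\le B\sqrt d\,\hSW$.

We will use Bernstein's inequality \cite[Section 2.8]{vershynin}: if $\E e^{|Y|/K}\le2$ and $\zeta\le K$, then the mean of $r$ independent copies of $Y$ deviates from $\E Y$ by more than $\zeta$ with probability at most $2\exp(-cr\zeta^2/K^2)$. Applied to $\one_\Gamma(g\cdot x)^2$ for $x$ in a $1/4$-net of the sphere, it shows that for $r\ge Cd$, with probability at least $1-2e^{-cr}$,
\begin{equation}\label{eq:cov}
\tfrac14|x|^2\le\hE(g\cdot x)^2\le4|x|^2\qquad\text{for all }x\in\R^d .
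\end{equation}
On this event, $D\le2\W_2$.

\begin{theorem}[Solutions of RP concentrate near $M$]\label{thm:confine}
Let $r\ge Cd\eps^{-\delta}$. With probability at least $1-C\exp(-cr\eps^\delta)$, the estimate \eqref{eq:cov} holds, and for all $\mu\in\mathcal P(M)$ and $\nu\in\mathcal P_2(\R^d)$ there is $\bar\nu\in\mathcal P(M)$ with
\[
\W_2^2(\nu,\bar\nu)\le C\big(D^2+B^3D+B^4\tau\big),\qquad D=D(\mu,\nu).
\]
\end{theorem}

We would like to integrate $\Phi$ against $\nu-\mu$, but the data only give access to its empirical version $\hE\,\Phi_g(g\cdot x)$. The point of the proof is that the resulting error is a small multiple of the very quantity which we want to bound.

\begin{proof}
\step{1}{Uniform laws of large numbers}
Let $\xi=(\sigma,v)$ consist of a scalar and an $\R^d$-valued measure on $N$. Put $\|\xi\|=\|\sigma\|_{1-b}+\|v\|_{1-b}$ and
\[
\langle F,\xi\rangle_g=\int F(g\cdot T)\dd\sigma+\int F'(g\cdot T)\,g\cdot\mathrm dv,\qquad a_g(\xi)=\sup_{\|F\|_{C^b}\le1}\langle F,\xi\rangle_g .
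\]
By the chain rule, $a_g(\xi)\le CZ(g)(\|\sigma\|_{1-b}+\|g\cdot v\|_{1-b})$. Here $g\cdot v$ is a Gaussian vector of $H^{1-b}$ with second moment $\|v\|_{1-b}^2$. Expanding $v$ in an orthonormal basis, \eqref{eq:cov} also gives $\hE\|g\cdot v\|_{1-b}^2\le4\|v\|^2_{1-b}$. Thus
\begin{equation}\label{eq:aupper}
\big(\E\,a_g(\xi)^4\big)^{1/4}\le C\|\xi\|,\qquad\hE\,a_g(\xi)\le CB\|\xi\| .
\end{equation}

Set $\zeta=B^{-m-6}$. We claim that, with the stated probability,
\begin{align}
\big|(\hE-\E_\Gamma)\,a_g(\xi)\big|+\big|(\hE-\E_\Gamma)\langle\Phi_g,\xi\rangle_g\big|&\le\zeta\|\xi\|&&\text{whenever }\xi=\Pi_B\xi,\label{eq:lln1}\\
\big|(\hE-\E_\Gamma)\,\Phi_g''(g\cdot x)(g\cdot e)^2\big|&\le\zeta&&\text{whenever }|x|\le2B,\ |e|=1.\label{eq:lln2}
\end{align}
In \eqref{eq:lln1} we may assume $\|\xi\|=1$. After multiplication by $\one_\Gamma$, all these variables satisfy Bernstein's condition with $K=CB^2$. The parameters live in spaces of dimension at most $CdB^m$, so they admit nets of mesh $\zeta/B^3$ and cardinality at most $\exp(CdB^{m+1})$. The deviations are at most $\zeta/4$ on these nets, except with probability
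\[
C\exp\big(CdB^{m+1}-crB^{-2m-16}\big)\le C\exp(-cr\eps^\delta),
\]
where we used $r\ge CdB^{3m+17}$. For \eqref{eq:lln1}, we pass from the net to the whole sphere by \eqref{eq:aupper}, since $a_g$ is a seminorm and $|\langle\Phi_g,\xi\rangle_g|\le Ba_g(\xi)$ on $\Gamma$.

For \eqref{eq:lln2}, let $Y_e=((g\cdot e)^2-B)_+$. On $\Gamma$, replacing $(x,e)$ by $(x',e')$ changes the variable by at most
\begin{equation}\label{eq:cont}
B\,\big|(g\cdot e)^2-(g\cdot e')^2\big|+B^2|g\cdot(x-x')|+2BY_e .
\end{equation}
Under both $\hE$ and $\E_\Gamma$, the mean of $|(g\cdot e)^2-(g\cdot e')^2|$ is at most $C|e-e'|$, and that of $|g\cdot(x-x')|$ is at most $2|x-x'|$. We have $\E Y_e\le Ce^{-B/4}$ and $|Y_e-Y_{e'}|\le|(g\cdot e)^2-(g\cdot e')^2|$. So the same net argument, with $K=C$ and deviation $\zeta/(2B^2)$, gives $\sup_e\hE Y_e\le\zeta/B^2$ with the same probability. Both means of \eqref{eq:cont} are then at most $C\zeta/B$ at the scale of the net, which proves the claim. The rest of the proof is deterministic.

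\step{2}{Reduction to a bounded support}
For $g\in\Gamma$, the measure $P_g\#\mu$ lives in $[-B,B]$, hence $D^2\ge\int\hE(|g\cdot x|-B)_+^2\dd\nu(x)$. By \eqref{eq:cov} and the triangle inequality, the integrand is at least $(|x|/2-B)_+^2$. Projecting $\nu$ onto the ball of radius $2B$ therefore moves it by at most $2D$ in $\W_2$, and multiplies $D$ by at most $5$. So we may assume that $\nu$ is carried by this ball, which contains $M$.

\step{3}{Linearisation along $M$}
Choose a measurable $\pi:\R^d\to N$ such that $T(\pi(x))$ is a point of $M$ nearest to $x$, and let $z(x)=x-T(\pi(x))$. Set
\[
\bar\nu=\pi\#\nu,\qquad V=\int|z|^2\dd\nu,\qquad\xi=(\sigma,v)=\big(\bar\nu-\mu,\ \pi\#(z\nu)\big),\qquad\xi_0=\Pi_B\xi .
\]
Since $\W_2^2(\nu,\bar\nu)\le V$, we must bound $V$. The measure $v$ is normal, and the total variation of $\xi$ is at most $CB$. By \eqref{eq:weyl}, $\|\xi\|\le CB$ and $\|\xi-\xi_0\|\le\tau$. With $x_y=T(\pi(x))+yz(x)$, Taylor's formula reads
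\begin{equation}\label{eq:taylor}
\int F(g\cdot x)\dd(\nu-\mu)=\langle F,\xi\rangle_g+\int\!\!\int_0^1(1-y)F''(g\cdot x_y)\,(g\cdot z(x))^2\dd y\dd\nu(x).
\end{equation}
Thus $a_g(\xi)\le\W_1(P_g\#\mu,P_g\#\nu)+\frac12\int(g\cdot z)^2\dd\nu$, and $\hE\,a_g(\xi)\le D+2V$. Passing from $\xi$ to $\xi_0$ and back by \eqref{eq:aupper}, and using \eqref{eq:lln1}, we get
\begin{equation}\label{eq:amean}
\E_\Gamma\,a_g(\xi)\le D+2V+\zeta\|\xi_0\|+CB\tau .
\end{equation}

\step{4}{The linear part is controlled by $V$}
Choose $f,w$ in the range of $\Pi_B$, with $\|f\|_{b-1},\|w\|_{b-1}\le1$, such that
\[
\|\xi_0\|=\int f\dd\sigma+\int w\cdot\mathrm dv=\int f\dd\sigma+\int Qw\cdot\mathrm dv .
\]
We have $\|(f,Qw)\|_{\beta_1}\le C(\|f\|_n+\|w\|_n)\le CB^{m+2}$. Let $F_g$ be the profiles of the extension of $(f,Qw)$. As $v$ is normal,
\[
\|\xi_0\|=\E\langle F_g,\xi\rangle_g\le\E\big[\|F_g\|_{C^b}\,a_g(\xi)\big].
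\]
By \eqref{eq:profile1}, the event that $g\notin\Gamma$ or $\|F_g\|_{C^b}>B^{m+3}$ has probability at most $C_pB^{-p}$ for all $p$. By H\"older's inequality, \eqref{eq:profile1} and \eqref{eq:aupper}, it contributes at most $\tau$ to the expectation. Hence $\|\xi_0\|\le B^{m+3}\,\E_\Gamma a_g(\xi)+\tau$. We insert \eqref{eq:amean} and absorb the term in $\|\xi_0\|$, which gives
\begin{equation}\label{eq:xi}
\|\xi_0\|\le CB^{m+3}(D+V+B\tau).
\end{equation}

\step{5}{Using the peak function}
Let $Y(g)=\int\Phi_g(g\cdot x)\dd(\nu-\mu)$. Since $|z|\le4B$, Lemma~\ref{lem:peak} gives $|\E Y|=\int(1-\Phi)\dd\nu\ge cV/B^2$. On the other hand, $|\E Y-\E_\Gamma Y|\le\tau$ because $|Y|\le2Z$, and $|\hE Y|\le BD$ because $\Phi_g$ is $B$-Lipschitz for $g\in\Gamma$. Finally, \eqref{eq:taylor} together with \eqref{eq:aupper}, \eqref{eq:lln1} and \eqref{eq:lln2} yields
\[
\big|(\hE-\E_\Gamma)Y\big|\le\zeta\|\xi_0\|+CB^2\tau+\zeta V .
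\]
Combining these bounds with \eqref{eq:xi} and $\zeta=B^{-m-6}$, we obtain
\[
V\le CB^{-1}V+CB^3D+CB^4\tau .
\]
The first term on the right is absorbed, since $B$ is large.
\end{proof}

\subsection{Conditions for reconstruction along the manifold}

We now compare two measures on $M$. On average over directions, projecting a density gains $(m-1)/2$ derivatives; this is the content of \eqref{eq:profile2}. The next lemma says that a single projection never loses any in the norms that we use, even at the critical points of $g\cdot T$. Its proof is an integration by parts familiar from the study of composition operators \cite{bourdaud}.

\begin{lemma}[Composition without loss]\label{lem:compose}
For $\varphi\in C^b(N,\R)$, $F\in H^b(\R)$ and integers $1\le j\le b$,
\[
\|F\circ\varphi\|_j\le C\big(1+\|\varphi\|_{C^b}\big)^b\|F\|_{H^j(\R)} .
\]
\end{lemma}

\begin{proof}
By density we may take $F$ smooth. In the chain rule, the terms involving $F^{(i)}$ with $i<j$ are controlled by $\|F^{(i)}\|_\infty\le C\|F\|_{H^j}$. The other terms are bounded by $C|F^{(j)}(\varphi)|\,|\nabla\varphi|^j$. Let $G(y)=\int_{-\infty}^y|F^{(j)}|^2$. For the Riemannian volume of $N$,
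\[
\int_N|F^{(j)}(\varphi)|^2|\nabla\varphi|^2=\int_N\nabla(G\circ\varphi)\cdot\nabla\varphi=-\int_NG(\varphi)\,\Delta\varphi\le C\|F^{(j)}\|_{L^2}^2\|\varphi\|_{C^2}.\qedhere
\]
\end{proof}

We also need the matrix Chernoff inequality \cite[Theorem 1.1]{tropp}, in the following form. If $A_1,\dots,A_r$ are i.i.d.\ symmetric $k\times k$ matrices with $0\preceq A_i\preceq KI$ and $\E A_i\succeq I/2$, then $\frac1r\sum A_i\succeq I/4$ with probability at least $1-k\exp(-r/(16K))$.

\begin{theorem}[Reconstruction on $M$]\label{thm:tangent}
Let $r\ge\eps^{-(m-1)-\delta}$. With probability at least $1-C\exp(-cr\eps^{m-1+\delta/2})$, all $\mu,\bar\nu\in\mathcal P(M)$ satisfy
\[
\W_1(\mu,\bar\nu)\le C\eps+C\eps^{-m/2}D(\mu,\bar\nu).
\]
\end{theorem}

\begin{proof}
\step{1}{One direction against the average}
For a signed measure $\sigma$ on $N$, consider the Hilbertian seminorms
\[
q_g(\sigma)=\sup_{\|F\|_{(\eps)}\le1}\int F(g\cdot T)\dd\sigma,\qquad q(\sigma)=\big(\E\,q_g(\sigma)^2\big)^{1/2}.
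\]
Applying \eqref{eq:profile2} to the extension of $(f,0)$ gives
\begin{equation}\label{eq:elliptic}
\int f\dd\sigma\le C\|f\|_{\beta_2}\,q(\sigma),\qquad\text{and in particular}\qquad\|\sigma_\lambda\|_0\le C\lambda^{(m-1)/2}\omega(\lambda)\,q(\sigma).
\end{equation}
Lemma~\ref{lem:compose} with $j=1$ and $j=b$ gives $\omega(\lambda)\|(F(g\cdot T))_\lambda\|_0\le CZ(g)\|F\|_{(\eps)}$. Hence
\begin{equation}\label{eq:qupper}
q_g(\sigma)\le CZ(g)\sum_\lambda\|\sigma_\lambda\|_0/\omega(\lambda).
\end{equation}
Let $R=B/\eps$. By \eqref{eq:elliptic}, $q$ is a norm on the range of $\Pi_R$. Since $m\ge2$, the last two displays show that on this range
\begin{equation}\label{eq:leverage}
q_g^2\le CZ(g)^2R^{m-1}\,q^2 .
\end{equation}

\step{2}{Sampling}
We have $CR^{m-1}\E[Z^2\one_{\Gamma^c}]\le1/2$ for small $\eps$. By \eqref{eq:leverage}, the quadratic form $\one_\Gamma q_g^2$ on the range of $\Pi_R$ has mean at least $q^2/2$. It is bounded by $Kq^2$, with $K=CB^2R^{m-1}\le C\eps^{-(m-1)-\delta/3}$. The dimension is at most $CR^m$. The matrix Chernoff inequality shows that, with the stated probability,
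\begin{equation}\label{eq:sampling}
q(\sigma)^2\le4\,\hE\,q_g(\sigma)^2\qquad\text{whenever }\sigma=\Pi_R\sigma .
\end{equation}

\step{3}{Back to Wasserstein distances}
Let $\sigma=\bar\nu-\mu$. By \eqref{eq:weyl} and \eqref{eq:qupper},
\[
q_g(\sigma-\Pi_R\sigma)\le CZ(g)\,\eps^{1-m/2}B^{m/2-b}\le CZ(g)\,\eps^{m+2}.
\]
The Cauchy--Schwarz inequality in the Fourier variable gives $\|F'\|_\infty\le C\eps^{-1/2}\|F\|_{(\eps)}$, so that $q_g(\sigma)\le C\eps^{-1/2}\,\W_1(P_g\#\mu,P_g\#\bar\nu)$. Applying \eqref{eq:sampling} to $\Pi_R\sigma$, we get
\[
q(\sigma)\le C\eps^{-1/2}D(\mu,\bar\nu)+C\eps^{m+1}.
\]
Let $f$ be the composition with $T$ of a $1$-Lipschitz function on $\R^d$ which vanishes at some point of $M$. Mollifying in charts gives $f^\eps$ with $\|f-f^\eps\|_\infty\le C\eps$, $\|f^\eps\|_1\le C$ and $\|f^\eps\|_{n+1}\le C\eps^{-n}$. Thus $\|f^\eps_\lambda\|_0\le C\lambda^{-1}\min(1,(\eps\lambda)^{-n})$, and $\|f^\eps\|_{\beta_2}\le C\eps^{-(m-1)/2}$. By \eqref{eq:elliptic},
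\[
\int f\dd\sigma\le C\eps+C\eps^{-(m-1)/2}q(\sigma)\le C\eps+C\eps^{-m/2}D(\mu,\bar\nu).
\]
We conclude by Kantorovich duality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We work on the events of Theorems~\ref{thm:confine} and~\ref{thm:tangent}. If $\sqrt d\,\hSW(\mu,\nu)\le\eps^{m+3}$, then $D(\mu,\nu)\le B\eps^{m+3}$. Since $B^4\le1/\eps$, Theorem~\ref{thm:confine} provides $\bar\nu\in\mathcal P(M)$ with $\W_2(\nu,\bar\nu)\le C\eps^{1+m/2}$. Then
\[
D(\mu,\bar\nu)\le D(\mu,\nu)+2\W_2(\nu,\bar\nu)\le C\eps^{1+m/2}.
\]
Theorem~\ref{thm:tangent} gives $\W_1(\mu,\bar\nu)\le C\eps$, and therefore $\W_1(\mu,\nu)\le C\eps$.
\end{proof}

\subsection{Details on the critical exponent \texorpdfstring{$m-1$}{m-1}}

We now show that no manifold allows a better exponent. In this subsection the target is fixed, and constants may depend on it and on $d$.

\begin{theorem}[Optimality of the exponent]\label{thm:lower}
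\
\begin{enumerate}
\item[(a)] Let $T$ be a $C^\infty$ embedding. Suppose that $\mu\in\mathcal P(M)$ dominates a positive multiple of the volume on some nonempty open subset of $M$. For all $\delta,A>0$, with probability tending to $1$ as $r\to\infty$, there is $\nu\in\mathcal P(M)$ with
\[
\hSW(\mu,\nu)\le r^{-A}\qquad\text{and}\qquad\W_1(\mu,\nu)\ge r^{-\frac1{m-1}-\delta}.
\]
\item[(b)] Let $\mu$ be uniform on the unit sphere of $\R^{m+1}\subset\R^d$. For any $r\ge2$ directions, there is $\nu\in\mathcal S_r(\mu,0)$ with $\W_1(\mu,\nu)\ge c\,r^{-\frac1{m-1}}/\log r$.
\end{enumerate}
\end{theorem}

For (a), we perturb $\mu$ by $q^m$ small bumps, and check that hiding the perturbation from one direction costs only about $q$ linear conditions. Some care is needed near the critical points of the projection, where the bumps are compressed.

\begin{proof}
(a) Take a chart containing the cube $U=[0,1]^m$, in which $\mu\ge a\,\mathrm{Leb}$ on $U$ with $a>0$. Fix a nonzero $\psi\in C_c^\infty((0,1)^m)$ with zero integral and $|\psi|\le a$. Divide $U$ into $q^m$ cells $u_\alpha+[0,1/q]^m$, and let $h_\alpha(u)=\psi(q(u-u_\alpha))$. For any coefficients $x_\alpha\in[-1,1]$, the measure $\nu=\mu+\sum_\alpha x_\alpha h_\alpha\,\mathrm{Leb}$ is a probability measure. Fix a small $\iota>0$, and take $q=\lceil r^{1/(m-1-2\iota)}\rceil$.

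\step{1}{The conditions for one direction}
Let $\varphi=\theta\cdot T$. Its derivatives are bounded uniformly in $\theta$. For a large constant $K$, call a cell \emph{critical} if $|\nabla\varphi(u_\alpha)|<K/q$, and impose $x_\alpha=0$ on such cells. Every other cell has a \emph{level} $\gamma=2^jK/q\le C$, with $j\ge0$ an integer, defined by $\gamma\le|\nabla\varphi(u_\alpha)|<2\gamma$.

For a cell of level $\gamma$, consider the rescaled phase $y\mapsto(q/\gamma)\varphi(u_\alpha+y/q)$ on the unit cube. Its gradient at $0$ has norm in $[1,2)$, and its derivatives of order $k\ge2$ are at most $C_k/K$. For $K$ large, its derivative in one fixed direction is thus at least $1/2$ on the whole cube. It follows that $\varphi\#(h_\alpha\mathrm{Leb})$ has a smooth density $p_\alpha$, with
\[
\|p_\alpha^{(k)}\|_\infty\le C_k\,q^{-m}(q/\gamma)^{k+1}\qquad\text{for all }k.
\]

Group the cells of level $\gamma$ according to the cube of a fixed grid of mesh $\gamma$ which contains $u_\alpha$. A group has diameter at most $C\gamma$, and $|\nabla\varphi|\le C\gamma$ on its convex hull. So the sum $p=\sum x_\alpha p_\alpha$ over a group is supported in an interval of length $C\gamma^2$. We require $p$ to vanish on $\gamma q^{-1-\iota}\mathbb Z$, which amounts to at most $C\gamma q^{1+\iota}$ linear conditions. Interpolation at $k$ neighbouring zeros then gives $\|p\|_\infty\le C_k(q/\gamma)q^{-\iota k}$. There are at most $q^m$ groups, so
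\begin{equation}\label{eq:hidden}
\|P_\theta\#(\nu-\mu)\|_{\mathrm{TV}}\le C_k\,q^{m+1-\iota k}\qquad\text{for all }k .
\end{equation}

\step{2}{Counting the conditions}
For a fixed $u$ and a uniform $\theta$, we have $\P(|\nabla\varphi(u)|\le\gamma)\le C\gamma^m$. The expected number of critical cells is therefore bounded. At most $C\gamma^{-m}$ cubes of mesh $\gamma$ meet $U$, and such a cube can carry a group of level $\gamma$ only if $|\nabla\varphi|\le C\gamma$ on all of its intersection with $U$. So the expected number of groups of each level is bounded too. Summing over levels and directions, the expected total number of conditions is at most $Crq^{1+\iota}\le Cq^{m-\iota}$.

With probability tending to $1$, there are at most $q^m/2$ conditions. They are homogeneous, so they cut a nonempty polytope out of $[-1,1]^{q^m}$. At a vertex of this polytope, at least half of the $x_\alpha$ equal $\pm1$. The function $q^{-1}\sum x_\alpha h_\alpha$ is $C$-Lipschitz on $M$, and its integral against $\nu-\mu$ is at least $c/q$. Thus $\W_1(\mu,\nu)\ge c/q$. On a bounded interval, $\W_2^2$ is at most a constant times the total variation distance. We conclude by taking $\iota$ small, and then $k$ large in \eqref{eq:hidden}.

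\medskip
(b) We use standard facts on spherical harmonics \cite{daixu}. Choose $1\le q\le Cr^{1/(m-1)}$ such that the space of harmonics of degree $q$ has dimension $k\ge2r$. Project the directions onto $\R^{m+1}$, and normalise those which remain nonzero. Let $H$ be the space of harmonics of degree $q$ which vanish at the resulting points, so that $\dim H\ge k/2$. By the Funk--Hecke formula, $P_{\theta_i}\#(Y\mu)=0$ for all $Y\in H$ and all $i$.

Let $Y$ be a standard Gaussian element of $H\subset L^2(\mu)$. Then $\E\|Y\|_{L^2}^2\ge k/2$, while $Y(x)$ has variance at most $k$ for every $x$. Since $\|\nabla Y\|_\infty\le q\|Y\|_\infty$, the maximum of $|Y|$ is attained up to a factor $2$ on a net of $Cq^m$ points. Hence $\E\|Y\|_\infty^2\le Ck\log(2q)$. So there exists $Y\in H$ with $\|Y\|_\infty=1$ and $\|Y\|_{L^2}^2\ge c/\log(2q)$. The measure $\nu=(1+Y)\mu$ belongs to $\mathcal S_r(\mu,0)$, and testing against $Y$ gives $\W_1(\mu,\nu)\ge c/(q\log(2q))$.
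\end{proof}

For exact solutions, the loss $\delta$ disappears when the support is algebraic, and singularities are then allowed. This covers the image of an $m$-dimensional cube under any ReLU network. In exchange, we no longer control the tolerance or the dependence on $d$.

\begin{theorem}[Algebraic supports]\label{thm:algebraic}
Let $\mu$ have compact support contained in a real algebraic set $\mathcal V\subset\R^d$ of dimension at most $m$, with $m\ge2$. There is a constant $C$ such that almost surely, for all large $r$, every $\nu\in\mathcal S_r(\mu,0)$ satisfies $\W_1(\mu,\nu)\le Cr^{-\frac1{m-1}}$.
\end{theorem}

\begin{proof}
The directions are almost surely dense. So for large $r$, all solutions are carried by a fixed ball. The powers $(\theta\cdot x)^j$ span the homogeneous polynomials of degree $j$, and a random one lies in a given proper subspace with probability zero. Hence any quotient of this space of dimension at most $r$ is almost surely spanned by the $(\theta_i\cdot x)^j$, $i\le r$.

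In particular, for large $r$, the sum of the squares of a set of generators of the ideal of $\mathcal V$ is a combination of powers of the $\theta_i\cdot x$. It has zero integral against $\mu$, hence against $\nu$. Thus $\nu$ is carried by $\mathcal V$.

Let $E_j$ be the space of restrictions to $\mathcal V$ of the polynomials of degree at most $j$. For large $j$, $\dim E_j$ is a polynomial in $j$ of degree at most $m$ \cite[Chapter 9]{clo}. Therefore $\dim(E_j/E_{j-1})\le Cj^{m-1}$, and this quotient is spanned by the $(\theta_i\cdot x)^j$ for all $j\le q=\lfloor(r/C)^{1/(m-1)}\rfloor$. By induction on $j$, the measures $\mu$ and $\nu$ have the same moments up to degree $q$. By Jackson's theorem, every $1$-Lipschitz function on our ball is uniformly within $C/q$ of a polynomial of degree $q$. Hence $\W_1(\mu,\nu)\le C/q$.
\end{proof}

\section{Consequences for the Sliced Wasserstein Distance with Fixed Slices}

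In applications, the number of slices is chosen first, and one reads off the value of the loss afterwards. Theorem~\ref{thm:main} then takes the form of a single inequality.

\begin{theorem}[Resolution of the empirical distance]\label{thm:SW}
Let $0<\delta<1/(m-1)$, and assume $\mathcal A_{s,L}$ with $s=s(m,\delta/4)$. There are $C,c>0$, depending only on $N,L,\delta$, such that if $r\ge d^{1+\delta}$, the following holds with probability at least $1-C\exp(-r^{\delta/2})$. For all $\mu\in\mathcal P(M)$ and $\nu\in\mathcal P_2(\R^d)$ with $\sqrt d\,\hSW(\mu,\nu)\le c$,
\[
\W_1(\mu,\nu)\le C\,r^{-\frac1{m-1}+\delta}+C\Big(\sqrt d\;\hSW(\mu,\nu)\Big)^{\frac1{m+3}} .
\]
\end{theorem}

\begin{proof}
We may assume that $r$ is large. Let $\eps_r=r^{-1/(m-1)+\delta}$. For $\eps\ge\eps_r$ we have $d\eps^{-\delta/4}\le r^{1-\delta/4}$ and $\eps^{-(m-1)-\delta/4}\le r^{1-3\delta/4}$. So Theorem~\ref{thm:main}, with $\delta/4$ in place of $\delta$, applies to every $\eps=2^j\eps_r$ below its threshold. It fails for one of these values with probability at most $C\log r\,\exp(-cr^{3\delta/4})$. Given $\mu$ and $\nu$, use the smallest such $\eps$ for which $\eps^{m+3}\ge\sqrt d\,\hSW(\mu,\nu)$.
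\end{proof}

The event in this theorem depends on $M$ only. The bound therefore holds at once for all discrete measures on $M$, whatever the number, the weights and the separation of their atoms. It complements the exact separation result of \cite{tfd} with a guarantee for positive losses.

Theorems~\ref{thm:SW} and~\ref{thm:lower} identify the exponent of the resolution. For every $\mu$ as in Theorem~\ref{thm:lower}(a) and every $A\ge(m+3)/(m-1)$,
\[
\sup_{\nu\in\mathcal S_r(\mu,\,r^{-A})}\W_1(\mu,\nu)=r^{-\frac1{m-1}+o(1)}\qquad\text{in probability, as }r\to\infty.
\]

\section{Conclusion: Discussion on the Number of Slices in Machine Learning}

When a generative model is trained against a Sliced Wasserstein loss \cite{deshpande} with fixed directions, the ambient and intrinsic dimensions play separate roles. With fewer than $d$ slices, measures of zero loss can be arbitrarily far from the data. With slightly more than $d$ on the logarithmic scale, a small loss already forces the model onto the data manifold. From there on, the accuracy improves with the exponent that one would have in $\R^m$. The model does not need to be constrained to a low dimension for this to happen.

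Several questions remain. Our constants depend on the geometry of $M$, the required smoothness grows as $\delta\to0$, and we have not optimised the exponent $1/(m+3)$. On a general manifold, our lower bound produces a loss smaller than any power of $r$, but not a zero loss. For linear maps of rank $k<m$ with independent uniform rows, our upper bound applies to the rows, while a dimension count suggests the better exponent $1/(m-k)$, which we do not prove. Lastly, our results describe the measures of small loss, and do not say whether a given optimisation method reaches them.

\end{document}
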